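\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,comma]{natbib}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Element Weights in Stochastic Enumeration of Linear Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear extensions of an $n$-element poset are the leaves of a decision tree. Stochastic Enumeration with Importance (SEI) estimates their number by keeping a budget of nodes on each level. Jensen introduced SEI, tested three importance functions, and asked for functions with provable guarantees. We study importance functions that compare sibling nodes using one of a list of weight vectors on the poset, a class that contains all three. A single vector, taken from the entropy program of Kahn and Kim, keeps every estimate below $e^n$ times the true count, for every poset and every budget. Our main result is that the base $e$ is optimal. For every small $\eta>0$ there are $c>0$ and posets of every large size on which any list of at most $e^{cn}$ vectors, with any budget up to $e^{cn}$, can overestimate by a factor $(e-\eta)^n$, has relative variance at least $(1.544-\eta)^n$, and needs more than $(e/2-\eta)^n$ runs. For the three functions that Jensen tested, the relative variance can reach $n^{(1-\eta)n}$ at all budgets up to $n^{cn}$.
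\end{abstract}

\section{Introduction}

Counting the linear extensions of a partially ordered set is \#P-complete \citep{bw}. Markov chain methods approximate the count in polynomial time \citep{dfk}, but their cost has led to interest in simpler estimators which work directly on the decision tree of the poset.

The oldest of these is the estimator of \citet{knuth}, which follows one random path. \citet{bj} applied it to linear extensions, guiding the path by weights on the elements of the poset. Stochastic Enumeration, due to \citet{rubin} and analyzed by \citet{vaisman}, keeps up to $B$ nodes on each level. \citet{jensen} combined the two ideas in Stochastic Enumeration with Importance (SEI).

Jensen bounded the relative variance of SEI by the maximum of a quantity $\alpha$, which in this application is the estimate divided by the true count. Jensen then tested three importance functions on random posets, and closed by asking for better functions and for functions with provable guarantees. We know of no earlier result that determines the worst case of this bound for linear extensions, or that gives a lower bound on the variance there.

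The closest negative result is that of \citet{bsv}, who showed that a particular sequential sampler for binary contingency tables needs exponentially many runs. More recently, \citet{golowich} showed that myopic particle filters with an approximate value oracle need $\Omega(\log n/\log\log n)$ particles on trees of height $n$. The first result concerns a given proposal and single paths, and the second concerns trees seen through an oracle. Here the importance function may be tuned with full knowledge of the poset, and the budget may be exponential.

In this paper, we consider importance functions which compare the children of a node using a weight vector on the poset, chosen from a list. We call these vectors tables. Each of Jensen's functions uses at most $n$ tables, and $2^n$ tables are enough for zero variance. We prove three results, in which $\eta>0$ is any small constant and $c>0$ depends on $\eta$.

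First, one table, computable in polynomial time, gives $\alpha<e^n$ for every poset and every budget (Theorem \ref{upper}). This is a short consequence of an inequality of \citet{kk}.

Second, the three tested functions have no such guarantee. Their relative variance can be $n^{(1-\eta)n}$ at every budget up to $n^{cn}$ (Theorem \ref{factorial}).

Third, the base $e$ cannot be improved. There are posets on which every importance function with at most $e^{cn}$ tables, at every budget up to $e^{cn}$, has $\max\alpha\ge(e-\eta)^n$. On the same posets the relative variance is at least $(1.544-\eta)^n$, and the average of $(e/2-\eta)^n$ runs is usually far too small (Theorem \ref{main}). We do not know whether these last two bases are optimal.

The lower bounds concern SEI with this class of importance functions. They say nothing about the hardness of counting, since the posets we use can be counted by closed formulas.

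\section{Definitions and Preliminaries}

Let $P$ be a poset with $n$ elements. A node $y$ on level $k$ of its \textit{decision tree} is a sequence of $k$ elements obtained by repeatedly deleting a maximal element. Let $A(y)$ be the set of maximal elements of what remains; we call these \textit{available}. The children of $y$ form the set $S(y)=\{yv:v\in A(y)\}$, and we call the move from $y$ to $yv$ a \textit{step}. The leaves all lie on level $n$, and they form the set $\Lambda$ of linear extensions. For a set of nodes $\x$, let $S(\x)$ be the set of all their children.

An \textit{importance function} is a positive function $r$ on the nodes. We extend weights to sets by summation. With \textit{budget} $B$, SEI starts with $\x_0$ consisting of the root. It chooses $\x_{k+1}\subseteq S(\x_k)$ of size $\min(B,|S(\x_k)|)$ by drawing one node with probability proportional to $r$ and the others uniformly without replacement. Summing over the node drawn first gives
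\begin{equation}\label{transition}
\PP(\x_{k+1}\mid\x_k)=\frac{r(\x_{k+1})}{r(S(\x_k))}\binom{|S(\x_k)|-1}{|\x_{k+1}|-1}^{-1}.
\end{equation}
The output is
\[
Z=|\x_n|\,W,\qquad\text{where}\qquad W=\prod_{k=0}^{n-1}\frac{r(S(\x_k))}{r(\x_{k+1})},
\]
and it is an unbiased estimate of $|\Lambda|$ \citep[Theorem 4.1]{jensen}.

Since only leaves are counted, the product defining Jensen's $\alpha$ telescopes to $\alpha=Z/|\Lambda|$. The \textit{relative variance} is $\CV^2=\E[\alpha^2]-1$, and Theorem 6.3 of \citet{jensen} says that $\CV^2\le\max\alpha-1$, where the maximum is over all possible runs.

We say that $r$ \textit{uses $M$ tables} if there is a list of $M$ functions $f:P\to(0,\infty)$ with the following property. For every non-leaf node $y$, there are a function $f_y$ in the list and a number $g(y)>0$ such that
\[
r(yv)=g(y)f_y(v)\qquad\text{for all }v\in A(y).
\]
The list may depend on $P$ in any way. Both $g(y)$ and the choice of $f_y$ may depend on the whole history $y$, with no limit on computation. For instance, $g(y)$ may be the exact number of leaves below $y$.

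\begin{example}\label{three}
For $x=yv$ on level $k$, let $\mathrm{sib}(x)=|A(y)|$, let $\mathrm{height}(x)=n-k$, and let $\mathrm{desc}(x)$ be the number of elements $u\le v$ in $P$. Jensen compared the uniform function $r=1$ with
\[
r_1=\mathrm{sib}^3,\qquad r_2=\mathrm{sib}^3\,\mathrm{desc},\qquad
r_3=\mathrm{sib}^3\,\frac{\mathrm{height}+\mathrm{desc}}{\mathrm{height}-\mathrm{desc}}.
\]
Where the last denominator is not positive, we replace the quotient by any positive number depending on $v$ and $k$. The factor $\mathrm{sib}^3$ depends only on the parent. Thus $r_1$ and $r_2$ use one table, and $r_3$ uses at most $n$.

The zero-variance function, which counts the leaves below each node, uses at most $2^n$ tables, one for each set of deleted elements.\qed
\end{example}

Our lower bounds come from finding an unlikely event that carries much of the mean. This is a standard way to show that importance sampling fails; see \citet{bsv} and \citet{cd}.

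\begin{lemma}\label{witness}
Suppose an event $\mathcal G$ has $\PP(\mathcal G)\le\pi$ and $\E[\alpha 1_{\mathcal G}]\ge\mu>0$. Then
\[
\max\alpha\ge\mu/\pi\qquad\text{and}\qquad\CV^2+1\ge\mu^2/\pi .
\]
Moreover, the average of $N$ runs is at least $\eta|\Lambda|$ with probability at most $N\pi+(1-\mu)/\eta$. This remains true if each run chooses $B$ and $r$ after seeing the earlier runs, provided that every permitted choice has such an event.
\end{lemma}
\begin{proof}
The first inequality is immediate, and the second is the Cauchy--Schwarz inequality. The probability that some run falls in its event is at most $N\pi$. The average over the runs of $\alpha1_{\mathcal G^c}$ has mean at most $1-\mu$, and Markov's inequality finishes the proof. For adaptive choices, condition each run on the earlier ones.
\end{proof}

\section{An Importance Function with a Guarantee}

Let $\rho:P\to(0,\infty)$ maximize $\prod_v\rho(v)$ subject to $\rho(A)\le1$ for every antichain $A$. This is the entropy program of the incomparability graph, which \citet{kk} used for sorting. Define the \textit{entropy importance function} by
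\[
r(v_1v_2\cdots v_k)=\rho(v_1)\rho(v_2)\cdots\rho(v_k).
\]
It uses one table, since $r(yv)=r(y)\rho(v)$. It also gives each node at least the total weight of its children, which is the property of the self-reducible bounds used for matchings by \citet{huber}.

\begin{theorem}\label{upper}
For every poset with $n$ elements and every budget, the entropy importance function gives
\[
\CV^2+1\le\max\alpha\le\frac{n^n}{n!}<e^n .
\]
\end{theorem}
\begin{proof}
Each $A(y)$ is an antichain, so $r(S(\x_k))\le r(\x_k)$. The product defining $W$ then telescopes, and
\[
Z\le|\x_n|\frac{r(\x_0)}{r(\x_n)}=\prod_{v\in P}\frac1{\rho(v)}.
\]

It remains to bound this by $n^n|\Lambda|/n!$. That is the inequality of Kahn and Kim, and we include the argument. At the maximum of $\sum_v\log\rho(v)$ there are Lagrange multipliers $\mu_A\ge0$, supported on antichains with $\rho(A)=1$, such that $1/\rho(v)=\sum_{A\ni v}\mu_A$. Multiplying by $\rho(v)$ and summing gives $\sum_A\mu_A=n$. A chain meets each antichain at most once, so the numbers $z_v=1/(n\rho(v))$ sum to at most 1 on every chain.

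The nonnegative vectors with this last property form a polytope of volume $|\Lambda|/n!$ \citep{stanley}. It contains the box $\prod_v[0,z_v]$, so $\prod_vz_v\le|\Lambda|/n!$.
\end{proof}

A maximum-weight antichain can be found in polynomial time. Hence the ellipsoid method finds, in polynomial time, a feasible $\rho$ whose product is at least half the maximum. This doubles the bound, and $2n^n/n!$ is still less than $e^n$.

\section{The Effect of the Budget}

Fix a leaf $L$, let $y_0,y_1,\dots,y_n=L$ be the path to it, and put
\[
p_k=\frac{r(y_{k+1})}{r(S(y_k))}.
\]
With budget 1, the algorithm reaches $L$ with probability $\prod_kp_k$. We now bound how much a larger budget can help.

Let $\Delta$ be an upper bound on the number of children of any node. Divide the levels $0,\dots,n-1$ into \textit{windows} of a fixed length $\tau$, so that the window containing $k$ starts at $k'=\tau\lfloor k/\tau\rfloor$. Let $\delta_k>0$ be a lower bound on the number of children of every level-$k$ node in the subtree rooted at $y_{k'}$. Define
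\begin{equation}\label{Pi}
\Pi(L)=B^{\lceil n/\tau\rceil}\prod_{k=0}^{n-1}\frac{1+\Delta p_k}{\delta_k}.
\end{equation}

Suppose that the $\delta_k$ are close to $\Delta$, the number of windows is bounded, and $B$ is subexponential. On the exponential scale, $\Pi(L)$ is then close to $\prod_k(p_k+1/\Delta)$. The next lemma says that in this case the whole budget is worth only an extra $1/\Delta$ at each step. Its proof forces one path into the sample, a change of measure familiar from \citet{lpp} and \citet{adh}.

\begin{lemma}\label{budget}
For any importance function, any $E\subseteq\Lambda$, and any $0<\eps<1/2$, there is an event $\mathcal G$ with
\[
\PP(\mathcal G)\le\eps^{-2}\sum_{L\in E}\Pi(L)\qquad\text{and}\qquad
\E[\alpha1_{\mathcal G}]\ge(1-2\eps)\frac{|E|}{|\Lambda|}.
\]
\end{lemma}
\begin{proof}
Let $Q_L$ be the law of the run which always puts $y_{k+1}$ into $\x_{k+1}$ and chooses the other members uniformly. By \eqref{transition},
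\begin{equation}\label{change}
dQ_L=W\,1_{\{L\in\x_n\}}\,d\PP .
\end{equation}
We first show that $W$ is usually large under $Q_L$.

Let $\sigma_k=|S(\x_k)|/|\x_{k+1}|$. This number is determined by $\x_k$. It is at most $\Delta$, since either $\sigma_k=1$ or $|\x_{k+1}|=B\ge|\x_k|$. Under $Q_L$, each member of $S(\x_k)$ other than $y_{k+1}$ is chosen with probability at most $1/\sigma_k$. Since $S(y_k)\subseteq S(\x_k)$, the conditional mean of $r(\x_{k+1})/r(S(\x_k))$ is at most $p_k+1/\sigma_k\le(1+\Delta p_k)/\sigma_k$. Therefore
\[
X=\frac1W\prod_{k=0}^{n-1}\frac{\sigma_k}{1+\Delta p_k}
\]
has mean at most 1 under $Q_L$.

Next, let $F_k$, $H_k$ and $F_k'$ count the members of $\x_k$, $S(\x_k)$ and $\x_{k+1}$, respectively, in the subtree rooted at $y_{k'}$. Then $H_k\ge\delta_kF_k$. Consider a uniform subset of $S(\x_k)$ of size $|\x_{k+1}|$, and share one unit equally among those of the $H_k$ nodes that it contains, if there are any. By symmetry, $y_{k+1}$ receives at most $1/H_k$ on average. It belongs to the subset with probability $1/\sigma_k$, and conditioning on this event gives the step of $Q_L$. Thus
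\[
\E_{Q_L}\Big[\frac1{F_k'}\Bigm|\x_0,\dots,\x_k\Big]\le\frac{\sigma_k}{H_k}\le\frac{\sigma_k}{\delta_kF_k},
\]
and so
\[
Y=\prod_{k=0}^{n-1}\frac{\delta_kF_k}{\sigma_kF_k'}
\]
also has mean at most 1.

At the start of a window $F_k=1$, and inside a window $F_k'=F_{k+1}$. The product of $F_k/F_k'$ over a window is therefore at least $1/B$. This gives $XY\ge1/(W\Pi(L))$. Applying Markov's inequality to $X$ and to $Y$, we get
\[
Q_L\big(W\ge\eps^2/\Pi(L)\big)\ge1-2\eps .
\]

Let $\mathcal G$ be the event that $\x_n$ contains some $L\in E$ with $W\ge\eps^2/\Pi(L)$. By \eqref{change}, each $L$ contributes at most $\eps^{-2}\Pi(L)$ to its probability. Also by \eqref{change},
\[
\E[Z1_{\mathcal G}]=\sum_{L\in\Lambda}Q_L(\mathcal G)\ge(1-2\eps)|E|.\qedhere
\]
\end{proof}

\section{A Lower Bound for the Three Tested Functions}

For the uniform function, $Z=\prod_k|S(\x_k)|/|\x_k|\le n!$. We now show that in the worst case the functions of Example \ref{three} do not improve the exponent of this trivial bound.

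\begin{theorem}\label{factorial}
For every $0<\eta<1$ there is $c>0$ such that, for all large $n$, some poset with $n$ elements has the following property. For each $r\in\{1,r_1,r_2,r_3\}$ and each budget $B\le n^{cn}$,
\[
\CV^2\ge n^{(1-\eta)n},
\]
and the average of any $N\le n^{(1-\eta)n}$ runs is less than $\eta|\Lambda|$ with probability at least $1-\eta$.
\end{theorem}
\begin{proof}
Let $\eps=\eta^2/9$, $c=\eps^3/5$, and $m=\lceil\eps n\rceil$. Take a chain with $n-2m$ elements, together with $m$ \textit{free} elements which are incomparable with it and with each other. Below all of these put a chain with $m$ elements. Then $|\Lambda|\le n^m$.

Let $k_0=\lfloor(1-\eps)(n-m)\rfloor$, which is at least $(1-2\eps)n$ for large $n$. Let $E$ be the set of leaves for which at least $\eps m/2$ free elements remain after $k_0$ steps. For a uniform leaf, the number remaining is hypergeometric, with mean at least $\eps m$ and variance at most $m$. Hence $|E|/|\Lambda|\to1$.

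Fix $L\in E$, and take $\Delta=n$ and $\tau=\lfloor\eps m/4\rfloor$. For $k<k_0$ we can take $\delta_k=\eps^2n/4$, because fewer than $\tau$ free elements are deleted between levels $k'$ and $k$. For these $k$, every child of $y_k$ satisfies
\[
m\le\mathrm{desc}\le n\qquad\text{and}\qquad \mathrm{height}-\mathrm{desc}\ge\eps m/2-2\ge\eps^2n/4 .
\]
So the importances of any two children differ by a factor of at most $8/\eps^2$. There are at least $\eps^2n/2$ children, which gives $\Delta p_k\le16/\eps^4$. For $k\ge k_0$ we use $\delta_k=1$ and $p_k\le1$.

For large $n$ there are at most $5/\eps^2$ windows, so
\[
\Pi(L)\le n^{\eps n}\Big(\frac{68}{\eps^6n}\Big)^{(1-2\eps)n}(2n)^{2\eps n}\le n^{-(1-6\eps)n}.
\]
Lemma \ref{budget} now gives an event with $\PP(\mathcal G)\le n^{-(1-8\eps)n}$ and $\E[\alpha1_{\mathcal G}]\ge1-3\eps$. Since $8\eps<\eta$ and $3\eps/\eta=\eta/3$, Lemma \ref{witness} completes the proof.
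\end{proof}

\section{A Lower Bound for Arbitrary Tables}

A \textit{tower} is a poset made of $\ell$ antichains of size $w$, called \textit{blocks}, each lying entirely above the next. It has $s=\ell w$ elements. Write $\omega=(w!)^{1/w}$, so that a tower has $\omega^s$ linear extensions and $w/\omega\to e$ as $w\to\infty$. An example shows where the constant $e$ comes from.

\begin{example}
Take $m$ disjoint towers, with $B=1$ and $r=1$. Delete one whole block at a time, visiting the towers in cyclic order. During the first $\ell-1$ rounds at least $(m-1)w$ elements are available, so $Z\ge((m-1)w)^{(1-1/\ell)n}$. On the other hand, $|\Lambda|\le(m\omega)^n$. If $w$ and $m$ are large and $\ell$ is larger still, the resulting lower bound on $\alpha^{1/n}$ is close to $e$.\qed
\end{example}

The right weight for an element is roughly inversely proportional to the number of elements left in its block. We will let the towers drift out of phase, so that no short list of tables can follow them. We will also add many short chains, which keep the number of children nearly constant and so limit the effect of the budget.

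\subsection{The Construction}

Fix $w$ and $0<\eps<1/4$. Let $d=\lceil w/\eps\rceil$, and choose $h$ with $(1-\eps)^h\le\eps/2$. Our poset is the disjoint union of $m$ towers and $dm$ chains with $h$ elements each. We call these chains \textit{decoys}. Thus $n=m(s+dh)$, and we can take $\Delta=(w+d)m\le(1+\eps)dm$.

The analysis uses a \textit{profile}, which is a list of positive numbers $\gamma_1,\dots,\gamma_w$ with average 1. The number $\gamma_j$ will be the mean time that a block spends with $j$ elements left. Put
\[
J=\frac1w\sum_{j=1}^wj\gamma_j,\qquad\theta_j=\frac{J}{j\gamma_j},\qquad\theta_*=\max_j\theta_j .
\]
Let $\Gamma$ and $\Theta$ be the geometric means of the $\gamma_j$ and of the $\theta_j$. Both $\gamma_j$ and $1/\theta_j$ have average 1, so
\begin{equation}\label{means}
\Gamma\le1\le\Theta\le\theta_*\qquad\text{and}\qquad\Gamma\Theta=J/\omega .
\end{equation}
Finally, let $R=\max(1/\eps,\max_j1/\gamma_j)$ and $K=8R/\eps^2$.

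In the three lemmas below, $w$, $\gamma$ and $\eps$ are fixed. We take $\ell$ sufficiently large (in particular $s\ge h$), then $c>0$ sufficiently small, and then $m$ sufficiently large. The budget is any $B\le e^{cn}$, and $r$ is any importance function using at most $e^{cn}$ tables. None of the thresholds depends on $B$ or $r$.

We first normalize the tables. Let $p_y(v)=f_y(v)/f_y(A(y))$, so that $p_k=p_{y_k}(v)$ when $y_{k+1}=y_kv$. Let $a_y$ be $f_y$ divided by the largest integer power of $1+\eps$ not exceeding $f_y(A(y))$. Then
\begin{equation}\label{normal}
p_y(v)\le a_y(v)\qquad\text{and}\qquad a_y(A(y))\le1+\eps .
\end{equation}
For a given table $f$, each sum $f(A(y))$ lies in one of the $n$ intervals $[f(v),nf(v)]$, so only $O(n\log n)$ powers occur. Hence all the $a_y$ belong to a set $\mathcal A$ of at most $n^2e^{cn}$ vectors.

For an available tower element $v$, let $j_y(v)$ be the number of undeleted elements in its block. Call $v$ \textit{light} at $y$ if $a_y(v)\le K/m$. Call $y$ \textit{balanced} if
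\begin{equation}\label{balance}
\sum_{v\text{ light at }y}a_y(v)\big(\theta_{j_y(v)}-1\big)\le\eps .
\end{equation}
A step from $y$ to $yv$ is \textit{regular} if $y$ is balanced and $v$ is a light tower element. Let $E$ be the set of leaves such that
\begin{enumerate}
\item[(i)] at most $3\eps n$ steps on the path are irregular, and
\item[(ii)] at least $(1-\eps)dm$ decoys are unfinished after $\lfloor(1-2\eps)n\rfloor$ steps.
\end{enumerate}
We will show that these leaves are hard to reach, and then that there are many of them.

\subsection{Reaching the Leaves}

\begin{lemma}\label{reach}
There is a constant $C$, depending only on $w$ and $\gamma$, such that
\[
\sum_{L\in E}\Pi(L)\le\Theta^{-n}e^{C\eps\log(1/\eps)n}.
\]
\end{lemma}
\begin{proof}
Give a step the score $\psi(y,v)=\theta_{j_y(v)}$ if it is regular, and $\psi(y,v)=\eps$ otherwise. At every non-leaf node,
\begin{equation}\label{score}
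\sum_{v\in A(y)}\Big(p_y(v)+\frac1\Delta\Big)\psi(y,v)\le1+(4+\theta_*)\eps .
\end{equation}
Indeed, irregular steps contribute at most $2\eps$. For regular steps, the terms in $p_y$ contribute at most $1+2\eps$ by \eqref{normal} and \eqref{balance}, and the terms in $1/\Delta$ contribute at most $mw\theta_*/\Delta\le\eps\theta_*$.

On any path from the root to a leaf, the steps in a given block take each value $j=w,\dots,1$ exactly once. If every tower step scored $\theta_j$ and every decoy step scored $\Theta$, the product of the scores would be $\Theta^n$. By (i), the true product for a leaf in $E$ is at least $\Theta^n(\eps/\theta_*)^{3\eps n}$. Applying \eqref{score} on each level in turn gives
\begin{equation}\label{paths}
\sum_{L\in E}\prod_{k=0}^{n-1}\Big(p_k+\frac1\Delta\Big)\le\big(1+(4+\theta_*)\eps\big)^n\,\Theta^{-n}\Big(\frac{\theta_*}\eps\Big)^{3\eps n}.
\end{equation}

Now take $\tau=m$. The factor $B^{n/m}$ in \eqref{Pi} is at most $e^{\eps n}$ once $c\le\eps/(s+dh)$. For $k\le(1-2\eps)n$, property (ii) and the inequality $m\le\eps dm$ let us take $\delta_k=(1-2\eps)dm$.

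For larger $k$ we take $\delta_k=(n-k)/s$. This is valid because every unfinished tower or decoy has at most $s$ elements, at least one of which is available. Here $\Delta/\delta_k\le2dn/(n-k)$. If $I\le2\eps n$ is the number of these last levels, their product is at most $(2dn)^I/I!\le(ed/\eps)^{2\eps n}$. Thus
\[
B^{n/m}\prod_{k=0}^{n-1}\frac\Delta{\delta_k}\le e^{\eps n}\Big(\frac{1+\eps}{1-2\eps}\Big)^n\Big(\frac{ed}\eps\Big)^{2\eps n}.
\]
Multiplying by \eqref{paths} and using $d\le2w/\eps$ gives the result.
\end{proof}

\subsection{Counting the Leaves}

We generate a random leaf by giving each element a deletion time and sorting the times. The towers and decoys run independently. Each decoy uses $h$ independent uniform points of $[0,s]$, in increasing order. Each tower deletes each block in a uniformly random order, independent of its deletion times. These times follow one of two models.

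In the \textit{exponential model}, a tower with $j$ elements left in its current block waits an exponential time of mean $\gamma_j$ before its next deletion.

In the \textit{uniform model}, which we use only when all $\gamma_j=1$, a tower uses $s$ independent uniform points of $[0,s]$, in increasing order. In this model the leaf is uniform on $\Lambda$.

\begin{lemma}\label{typical}
In either model, the random leaf lies in $E$ with probability at least $1-\eps$.
\end{lemma}
\begin{proof}
Let $t_0=(1-\eps)s$, and let $D(t)$ be the number of deletions in one tower by time $t$. In both models $\E[D(t_0)]/s\to1-\eps$ as $\ell\to\infty$. For the exponential model this holds because the $k$th deletion time has mean $k+O(1)$ and variance $O(k)$. Also $ms/n\to1$ as $\ell\to\infty$. Each decoy is finished by time $t_0$ with probability $(1-\eps)^h\le\eps/2$.

So for large $\ell$, the law of large numbers gives the following with probability tending to 1 as $m\to\infty$. By time $t_0$, more than $(1-2\eps)n$ tower elements have been deleted, and at most $\eps dm$ decoys are finished. This gives (ii). For (i), it is enough to show that the expected number of irregular tower steps before $t_0$ is at most $\eps^2n/2$. There are then at most $\eps n$ of them with probability at least $1-\eps/2$.

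Before time $t_0$, each tower deletes at rate at most $R$, given the past. In the uniform model this is because the rate is $(s-D(t))/(s-t)\le1/\eps$. By \eqref{normal}, at most $2m/K$ available tower elements fail to be light at any moment. The expected number of steps before $t_0$ which delete such an element is therefore at most $2mRs/K\le\eps^2n/4$.

Likewise, the expected number of tower steps before $t_0$ from unbalanced nodes is at most
\begin{equation}\label{integral}
mR\int_0^{t_0}\PP(\text{the node at time $t$ is unbalanced})\,dt .
\end{equation}
To bound this, fix $a\in\mathcal A$. Let $X_a(t)$ be the left side of \eqref{balance} at time $t$, with $a$ in place of $a_y$ both in the sum and in the definition of light. It is a sum of $m$ independent terms, one for each tower, each of absolute value at most $wK\theta_*/m$.

We next bound its mean. For $0\le k<s$, let $j(k)=w-(k\bmod w)$, and put
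\[
\phi_k(t)=\frac{\PP(D(t)=k)}{\gamma_{j(k)}},\qquad V(t)=\sum_{k=1}^{s-1}|\phi_k(t)-\phi_{k-1}(t)| .
\]
Number the blocks of a tower from 0. If $D(t)=k$, each element of block $\lfloor k/w\rfloor$ is available with probability $j(k)/w$. So an element $v$ of block $b$ with $a(v)\le K/m$ contributes
\[
a(v)\sum_{k=bw}^{bw+w-1}\phi_k(t)\,\frac{J-j(k)\gamma_{j(k)}}{w}
\]
to the mean. The coefficients $(J-j\gamma_j)/w$ sum to zero, and their absolute values sum to at most $2J\le2w$. The contribution is therefore at most $2wK/m$ times the variation of $k\mapsto\phi_k(t)$ within the block. Summing over all elements gives
\[
\E[X_a(t)]\le2w^2K\,V(t).
\]

We claim that $\int_0^sV(t)\,dt=o(s)$ as $\ell\to\infty$. In the uniform model, $D(us)$ is binomial with parameters $s$ and $u$. By unimodality, $V(us)$ is at most twice the largest binomial probability. This tends to zero for each $0<u<1$, and dominated convergence proves the claim.

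In the exponential model, $\phi_{k-1}$ is the density of the $k$th deletion time. It is a convolution of exponential densities, so it is log-concave and hence unimodal. At least $\lfloor k/w\rfloor$ of these densities have mean $\gamma_1$, so comparison with a gamma density shows that $\sup\phi_{k-1}\to0$ as $k\to\infty$. Translating a unimodal density by $\xi$ changes it in $L^1$ by at most $2\xi$ times its supremum. Since $\phi_k$ is an average of translates of $\phi_{k-1}$,
\[
\|\phi_k-\phi_{k-1}\|_1\le2\gamma_{j(k)}\sup\phi_{k-1}\longrightarrow0 .
\]
These densities do not depend on $\ell$, so summing over $k<s$ proves the claim.

Choose $\ell$ so large that $2w^2KV(t)\le\eps/2$ for all $t\le s$ outside a set of measure $\eps^2s/(8R)$. At the remaining times, Hoeffding's inequality and a union bound over $\mathcal A$ show that the integrand in \eqref{integral} is at most
\[
n^2e^{cn}\exp\Big(-\frac{\eps^2m}{8w^2K^2\theta_*^2}\Big).
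\]
The ratio $n/m=s+dh$ is now fixed, so for small $c$ this tends to zero as $m\to\infty$. Thus \eqref{integral} is at most $\eps^2n/8+o(n)\le\eps^2n/4$, as required.
\end{proof}

\begin{lemma}\label{count}
For every profile, $|E|/|\Lambda|\ge\frac12\Gamma^ne^{-3\eps n}$. If all $\gamma_j=1$, then $|E|/|\Lambda|\ge1-\eps$.
\end{lemma}
\begin{proof}
The second statement is Lemma \ref{typical} for the uniform model. For the first, let $\nu$ be the joint density of the $n$ deletion times in the exponential model. We compare it with the joint density $\nu_0$ of $n$ independent times, each with density
\[
q(t)=\frac1{(1+\eps)s}\exp\Big(-\frac{(t-s)_+}{\eps s}\Big),\qquad t\ge0 .
\]
Under $\nu_0$ all orderings are equally likely, so the ordering lies in $E$ with probability $|E|/n!$.

Split the poset into $m$ groups, each consisting of one tower and $d$ decoys. Under $\nu$, the quantity $\log(\nu/\nu_0)$ is a sum of $m$ independent, identically distributed terms. We bound the mean of one term.

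If a tower has waiting times $\xi_0,\dots,\xi_{s-1}$, its density is
\[
(\omega\Gamma)^{-s}\exp\Big(-\sum_k\xi_k/\gamma_{j(k)}\Big),
\]
whose logarithm has mean $-s\log(e\omega\Gamma)$. Its last deletion time has mean $s$ and variance $O(s)$, so the sum of $-\log q$ over its times has mean at most $s\log s+\eps s+O(\sqrt s/\eps)$. Each decoy contributes $\log h!+h\log(1+\eps)$, which does not depend on $\ell$. For large $\ell$, the mean of one term is therefore at most $s\log(s/(e\omega\Gamma))+2\eps s$.

By the law of large numbers and Lemma \ref{typical}, with $\nu$-probability at least $1/2$ the ordering lies in $E$ and $\nu/\nu_0\le(s/(e\omega\Gamma))^{ms}e^{3\eps ms}$. Hence
\[
\frac{|E|}{n!}\ge\frac12\Big(\frac{e\omega\Gamma}s\Big)^{ms}e^{-3\eps ms},
\qquad\text{while}\qquad
\frac{|\Lambda|}{n!}=\frac{\omega^{ms}}{(s!)^m(h!)^{dm}}\le\Big(\frac{e\omega}s\Big)^{ms}.
\]
Dividing, and using $\Gamma\le1$ and $ms\le n$, gives the result.
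\end{proof}

\subsection{The Main Theorem}

Let $\lambda_0=1.5936\ldots$ be the positive root of $\lambda=2(1-e^{-\lambda})$, and let
\[
\kappa=\frac{e^{\lambda_0}}{2\lambda_0}=1.5441\ldots
\]

\begin{theorem}\label{main}
For every $0<\eta<1/3$ there is $c>0$ such that, for all large $n$, some poset with $n$ elements has the following property. For every budget $B\le e^{cn}$ and every importance function using at most $e^{cn}$ tables,
\begin{enumerate}
\item[(a)] $\max\alpha\ge(e-\eta)^n$,
\item[(b)] $\CV^2\ge(\kappa-\eta)^n$, and
\item[(c)] the average of any $N\le(e/2-\eta)^n$ runs is less than $\eta|\Lambda|$ with probability at least $1-\eta$.
\end{enumerate}
Part (c) holds even if each run chooses its budget and importance function, within these limits, after seeing the earlier runs.
\end{theorem}
\begin{proof}
For any profile, Lemmas \ref{budget}, \ref{reach} and \ref{count} let us apply Lemma \ref{witness} with
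\[
\pi=\eps^{-2}\,\Theta^{-n}e^{C\eps\log(1/\eps)n}\qquad\text{and}\qquad\mu=\tfrac14\Gamma^ne^{-3\eps n}.
\]
For the constant profile we may instead take $\mu=1-3\eps$. As $\eps\to0$, the exponential bases of $\mu/\pi$, $\mu^2/\pi$ and $1/\pi$ tend to $\Gamma\Theta$, $\Gamma^2\Theta$ and $\Theta$. It remains to choose the profiles.

Let $\chi$ be a positive continuous function on $[0,1]$ with integral 1, and take $\gamma_j$ proportional to $\chi(j/w)$. By \eqref{means}, as $w\to\infty$,
\[
\Gamma\Theta\to e\int_0^1u\chi(u)\,du\qquad\text{and}\qquad\log\Gamma\to\int_0^1\log\chi(u)\,du .
\]
For (c), take $\chi=1$, which gives $\Theta\to e/2$. For (a) and (b), take $\lambda>0$, $\beta=1-e^{-\lambda}$, and $\chi(u)=\beta/(\lambda(1-\beta u))$. Direct integration gives
\[
\int_0^1u\chi(u)\,du=\frac1\beta-\frac1\lambda,\qquad
\int_0^1\log\chi(u)\,du=\log\frac\beta\lambda+1-\frac{\lambda(1-\beta)}\beta .
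\]
The first integral tends to 1 as $\lambda\to\infty$, so $\Gamma\Theta$ can be made arbitrarily close to $e$. At $\lambda=\lambda_0$ we have $\beta=\lambda_0/2$, and the integrals equal $1/\lambda_0$ and $\lambda_0-1-\log2$. This gives $\Gamma^2\Theta\to\kappa$.

Fix one $w$ and three profiles whose bases are within $\eta/2$ of $e$, $\kappa$ and $e/2$, respectively. Take $\eps\le\eta^2/6$ so small that each base loses less than a further $\eta/4$. The poset does not depend on the profile, so we can choose $\ell$ and $c$ to suit all three. Lemma \ref{witness} then gives (a), (b) and (c) for all large multiples $n$ of $s+dh$, with an exponential factor to spare.

For general $n$, put a chain of between 1 and $s+dh$ elements below the whole poset. Each old leaf is then extended by a path, which does not change $Z$. Halving $c$ absorbs the bounded change in $n$.
\end{proof}

The posets in Theorems \ref{factorial} and \ref{main} have a least element, so they stay connected as maximal elements are deleted. The refinement of \citet{bj}, which treats connected components separately, therefore has no effect on them.

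\section{Conclusions and Future Work}

We have determined the best worst-case exponential rate of Jensen's bound $\max\alpha$ for linear extensions, when the budget and the number of tables are subexponential. Its base is $e$, and one table with budget 1 already attains it. In the same range, the best worst-case relative variance and number of runs are both $2^{\Theta(n)}$. For the three functions tested by Jensen, both are at least $n^{(1-o(1))n}$.

Two constants remain open. The best base for the relative variance lies between $\kappa$ and $e$, and the best base for the number of runs lies between $e/2$ and $e$.

Theorem \ref{main} also shows where better importance functions must be sought. To have subexponential variance on all posets at a subexponential budget, a function must produce exponentially many different tables. It can do so and still be cheap to evaluate, for example by examining the undeleted elements near each candidate. It would be interesting to know whether a simple rule of this kind has a subexponential guarantee.

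\end{document}
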